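# The Cost of Unselected Features in Gradient Boosted Trees: Faster Training and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard trainers for gradient boosted decision trees scan the whole $n\times d$ data matrix for every tree, even when the model uses only $s\ll d$ features. Group testing avoids the scan when the features are independent and the target is monotone and additive. We study what is possible on arbitrary data.

Consider $T$ trees with $n^{o(1)}$ leaves each, where $s\le T\le\min(n,d)$ and $d$ is polynomial in $n$. Let $\omega<2.372$ be the matrix multiplication exponent, and ignore $n^{o(1)}$ factors. With $n^{o(1)}$ bins per feature, we compute exactly the usual greedy model in time $nd\,s^{3-\omega}T^{\omega-2}$, instead of $ndT$. For $T\le\min(n,d)^{0.32}$ the time is $nds$. With all thresholds allowed, time $nd\,s^{1-\omega/3}T^{\omega/3}/\varepsilon$ suffices with high probability, if the square root of each gain may be underestimated by $\varepsilon\le 1$ times the largest centered gradient.

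Some such relaxation is necessary. Under the Strong Exponential Time Hypothesis, exact training with all thresholds takes $(ndT)^{1-o(1)}$ time. This holds for least-squares stumps, for every fixed rational learning rate in $(0,1]$, and even when only $O(\log^2n)$ features are selected. Under the same hypothesis we prove a tradeoff between accuracy and time for multitask training, which we match when tasks and features are sufficiently numerous and few features are selected. The speedups use fast matrix multiplication and are asymptotic.

## 1 Introduction

Gradient Boosted Decision Trees (GBDTs) (Friedman, 2001; Chen and Guestrin, 2016; Ke et al., 2017) are a standard model for ranking and tabular prediction. Every feature in a deployed model has to be computed at prediction time, so practitioners keep a few out of many candidates. GBFS (Xu et al., 2014) does this during training, by charging a penalty for the first use of each feature. The resulting model is small, but training still examines every rejected feature at every node.

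Han et al. (2020) set out to remove this cost. They rescale the penalty by the residual variance (A-GBM), extend it to several tasks, and replace the scan by group tests on sums of features (GT-GBM). Their guarantee concerns one node. It assumes independent features, a monotone sparse additive target, and at least of order $(d/s)^2$ samples. This leaves open whether, on arbitrary data and over a whole boosting run, we must pay for the unselected features once per tree.

In this paper we show that the answer depends on how precisely thresholds are searched. Call $nd$ units of time a *pass*. Histogram training and exact greedy training both ordinarily cost a pass per level of each tree. We separate them. Suppose that the number of leaves per tree and the number of selected features are $n^{o(1)}$, and that $T\le\min(n,d)^{0.32}$. Then the worst-case training time is

$$
(nd)^{1+o(1)}\ \text{ with } n^{o(1)} \text{ bins},
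\qquad
(ndT)^{1\pm o(1)}\ \text{ with all thresholds}.
$$

The second lower bound assumes the Strong Exponential Time Hypothesis (SETH). In the first case polynomially many trees cost about as much as one. In the second, the textbook algorithm has the optimal exponent.

Our algorithms train ahead on the features already selected, and then check the other features against many nodes at once. With bins, the check is a matrix product. With all thresholds, we combine matrix products with row sampling at a rate that depends on the resolution. This gives a polynomial saving even at accuracies finer than the statistical noise in the gain, where row sampling alone saves nothing.

The main lower bound has to control an actual boosting run, in which only the initial labels can be chosen. We construct labels for which greedy stumps on $O(\log^2 n)$ features write a prescribed sequence of vectors into the residuals. Each unselected feature compares these with nearly $n$ stored vectors, one per threshold.

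**Prior Work:** Row sampling and bandit methods speed up the search at a node when gains are well separated (Ke et al., 2017; Ibragimov and Gusev, 2019; Tiwari et al., 2022). Ta and Vu (2026) study split finding in data streams, and Song (2026) screens features by their earlier gains. Appel et al. (2013) and Aziz et al. (2018) prune features without changing the tree. The latter also give lower bounds for a restricted family of algorithms. We know of no earlier worst-case polynomial improvement over a pass per tree for trees of general depth at the accuracies considered here, and of no matching lower bound for unrestricted algorithms. Under its distributional assumptions, GT-GBM can be faster than our methods.

Several of our tools are established. Optimizing over a working set and then checking the remaining features is standard for the Lasso (Tibshirani et al., 2012). Valiant (2015) uses fast matrix multiplication to search for correlations. Our sampling rates follow the principle of multilevel Monte Carlo (Giles, 2008). The hardness of inner product search goes back to Williams (2005); see also Ahle et al. (2016). Backurs et al. (2017) prove SETH lower bounds for kernel methods and neural networks.

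Section 2 sets up the problem. Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Problem Setup and A-GBM

The data matrix has $n$ samples and $d$ features. A *query* consists of a node $A\subseteq[n]$, a gradient vector $g$, and a penalty $\pi(j)\ge0$ for each feature. A threshold on feature $j$ splits $A$ into nonempty parts $L$ and $R$. Its *gain*, the reduction in squared error, is $\rho^2$, where

$$
\rho=|S|\sqrt{\frac1{|L|}+\frac1{|R|}},\qquad S=\sum_{i\in L}(g_i-\bar g_A),
$$

and $\bar g_A$ is the mean of $g$ on $A$. The *value* of the split is $\rho^2-\pi(j)$. Not splitting has value $0$. The *exact answer* is the option of largest value, with ties broken in a fixed order.

A *learner* issues at most $M$ queries, each depending arbitrarily on the earlier answers. We assume that it spends $\tilde O(n)$ time per query on its own bookkeeping, and $\tilde O(1)$ time to evaluate a penalty. A feature is *selected* if it occurs in an answer. To avoid a degenerate case, $s$ denotes one plus the number of selected features.

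This covers gradient boosting with any differentiable loss, depth and shrinkage, with $M$ at most the total number of nodes. Ordinary boosting has $\pi=0$. GBFS charges $\mu$ for an unused feature, and A-GBM charges $\mu$ times the squared error at the root. Multitask A-GBM interleaves the queries of several tasks and adds a group penalty to a task penalty.

**Approximate Training:** Let $G=\max_{i\in A}|g_i-\bar g_A|$. An answer is *$(\varepsilon,\alpha)$-greedy* if its value is nonnegative and is at least

$$
(\rho-\varepsilon G)_+^2-\pi(j)
$$

for every split on every feature $j$ with $|L|,|R|\ge\alpha n$. A run is $(\varepsilon,\alpha)$-greedy if all its answers are. When $\alpha=0$ we say *$\varepsilon$-greedy*. For scale, if the gradients are independent random signs, then $G\le2$ and any fixed split has expected gain $1$. Thus a small constant $\varepsilon$ is below the noise level.

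**Model of Computation:** We use the word RAM, with data and gradients stored as $O(\log n)$-bit fixed-point numbers. The quantities $d$, $M$ and $1/\varepsilon$ are at most polynomial in $n$, and $\tilde O$ hides powers of $\log n$.

Let $\mathrm{MM}(x,y,z)$ be the time to multiply an $x\times y$ matrix by a $y\times z$ matrix exactly, for $O(\log n)$-bit integer entries. We use two facts, both up to $n^{o(1)}$ factors (Vassilevska Williams et al., 2024).

- **(M1)** $\mathrm{MM}(x,y,z)\le xyz\,\min(x,y,z)^{\omega-3}$, with $\omega<2.372$.
- **(M2)** If the smallest dimension is at most the $0.32$ power of the middle one, then $\mathrm{MM}(x,y,z)$ is at most the product of the two larger dimensions.

A recent preprint (OpenAI, 2026) gives $\omega\le9/4$. Our proofs do not depend on it.

## 3 Scalable Gradient Boosting on Arbitrary Data

### 3.1 Speculation and Rollback

Each query depends on the previous answer, so queries cannot be batched directly. However, only $s-1$ answers introduce a feature. We therefore guess that the next several answers introduce none, and check the guess afterwards. The check is a function `Screen()`. For each query in a batch and each unselected feature, it returns a lower bound on that feature's best value.

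**Algorithm 1: Speculative training**

1. Sort every feature, and set $\Omega=\emptyset$.
2. Run the learner for up to $\lceil M/(|\Omega|+1)\rceil$ further queries. Answer each exactly, using only the features in $\Omega$. Record the queries and keep an undo log.
3. Call `Screen()` on this batch, with fresh randomness.
4. If no bound beats the value of its recorded answer, accept the batch.
5. Otherwise, find the first query where this happens. Accept the earlier answers and undo the rest. Take the feature $j$ with the largest bound at that query, answer with its exact best split, and add $j$ to $\Omega$.
6. Return to line 2 unless the learner has finished.

### 3.2 Constructing an Efficient `Screen()` Function

If features are binned, one matrix product gives the histograms of all features at all nodes in the batch.

With all thresholds, the same product would have $nd$ outputs per node, and nothing would be gained. Instead we divide each sorted feature into $b$ intervals, for $b=1,2,4,\dots$, up to order $Q$. To estimate every interval sum within about $Gn/Q$, it is enough to sample $\tilde O(Q^2/b)$ rows. The matrix for level $b$ then has $\tilde O(Q^2/b)$ rows and $db$ columns. Its size is $\tilde O(Q^2d)$ at every level, and it serves the whole batch. The noise level corresponds to $Q\approx\sqrt n$, where this is the size of the data.

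Splits with a very small side need more accuracy. We handle them by computing coarse histograms exactly and scanning the few bins that matter most.

### 3.3 Theoretical Guarantees

**Theorem 3.1.** *Let $K=\lceil M/s\rceil$. For every learner and every dataset, Algorithm 1 runs in time $n^{o(1)}(nd+Mns+W)$, with the following guarantees. It does not need to know $s$.*

*(a) If every feature takes at most $B$ values, the algorithm is deterministic and gives the exact answers, with*

$$
W=\begin{cases}B\,nd\,sK^{\omega-2}&\text{if }K\le\min(n,d),\\ B\,nd\,s&\text{if }K\le\min(n,d)^{0.32}.\end{cases}
$$

*(b) For arbitrary features, $0<\varepsilon\le1$ and $K\le\min(n,d)$, the run is $\varepsilon$-greedy, with*

$$
W=nd\,sK^{\omega/3}/\varepsilon .
$$

*(c) For arbitrary features and $\varepsilon,\alpha>0$, put $Q=\sqrt{n/\alpha}\,/\varepsilon$ and suppose $1\le Q\le n/10$. The run is $(\varepsilon,\alpha)$-greedy, with*

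$$
W=\begin{cases}Q^2d\,sK^{\omega-2}&\text{if }K\le\min(Q,d),\\ Q^2d\,s&\text{if }K\le\min(Q,d)^{0.32},\\ QdM&\text{if }\min(K,d)\ge Q^7.\end{cases}
$$

*Parts (b) and (c) hold with probability $1-n^{-c}$, for any fixed $c$.*

The proof is in Appendix A. The term $Mns$ pays for training on the selected features. In part (c), $Q^2d=nd/(\alpha\varepsilon^2)$. Plain row sampling to the same accuracy spends about $\min(n,Q^2)\,d$ time at *every node*.

The approximation matters only when a feature enters the model. Suppose that each split introducing a feature in the exact run has both sides of size at least $\alpha n$. Suppose also that, with $\rho$ lowered by $\varepsilon G$, it would still strictly beat all other features and the option of not splitting. Then (b) and (c) return the exact model, with the same probability.

**Table 1.** Training time in passes, for trees with $n^{o(1)}$ leaves and $s\le T\le\min(n,d)$, up to $n^{o(1)}$ factors.

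| Thresholds | Guarantee | Standard trainer | This paper |
|---|---|---|---|
| $B$ bins | exact | $T$ | $B\,s^{3-\omega}T^{\omega-2}$ |
| all | $\varepsilon$-greedy | $T$ | $s^{1-\omega/3}T^{\omega/3}/\varepsilon$ |
| all | exact | $T$ | $T$ is necessary under SETH |

## 4 Lower Bounds

In the Orthogonal Vectors problem (OV), we are given two lists of vectors in $\{0,1\}^D$ and must decide whether some vector in the first is orthogonal to some vector in the second. We assume SETH for bounded-error randomized algorithms and use the following consequence (Williams, 2005; Bringmann and Künnemann, 2015).

> For all fixed $x,y,\eta>0$, OV with lists of lengths $n^{x-o(1)}$ and $n^{y-o(1)}$ and $D=\lceil\log^2n\rceil$ cannot be solved in time $O(n^{x+y-\eta})$.

The lower bounds below therefore also apply to bounded-error algorithms.

### 4.1 Exact Training for a Single Task

**Theorem 4.1.** *Assume SETH. Fix a rational shrinkage $\nu\in(0,1]$ and constants $a\in(0,1]$ and $b,\eta>0$. Consider $T\le n^a$ rounds of exact least-squares boosting with stumps, on $n$ samples and $d\le n^b$ features. No algorithm finds the set of selected features in time $O(n^{1+a+b-\eta})$.*

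*This holds without a penalty, and for A-GBM with any $\mu\le n^{-13}$. It remains true if the time bound is required only on inputs where $O(\log^2n)$ features are selected.*

**Proof Sketch.** Rounds come in pairs. The first round takes a large step, and the second almost undoes it at a neighboring threshold. Two traces remain. One changes the residuals of two samples and makes the next scheduled split the best one. The other is much smaller and writes one coordinate of an OV vector into the residuals. When a vector is complete, a threshold on an unselected feature wins exactly if the vector stored there is orthogonal to it. Appendix B gives the full proof.

The margins in this construction are inverse polynomial relative to the gradients, which is consistent with Theorem 3.1(b).

### 4.2 Multitask Training

With several tasks, we also obtain a lower bound for approximate training.

**Theorem 4.2.** *Assume SETH. Fix $a,b,\eta>0$ and $\gamma\in(0,1]$ with $a+\gamma>1$ and $b+\gamma>1$, and let $\varepsilon=n^{1/2-\gamma}$. Consider multitask A-GBM with one stump for each of $M\le n^a$ tasks. The tasks share $n$ samples and $d\le n^b$ features, and the labels lie in $\{-1,0,1\}$. No algorithm produces an $(\varepsilon,1/4)$-greedy run in time $O(n^{a+b+\gamma-\eta})$.*

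*This remains true if each feature takes at most $n^\gamma$ values and the time bound is required only when no feature is selected.*

Here $Q=2n^\gamma$, so the lower bound is $(QdM)^{1-o(1)}$. For $\gamma<1$, Theorem 3.1(c) matches it when $a,b>7\gamma$ and $s=n^{o(1)}$. In that range the optimal cost per node and feature is $Q\,n^{\pm o(1)}$, compared with $\min(n,Q^2)$ for row sampling.

Our use of matrix multiplication also has an explanation.

**Proposition 4.3.** *Triangle detection in an $N$-vertex graph reduces in time $O(N^2)$ to exact training of one penalized stump for each of $N$ tasks, with $N$ binary features and $4N+1$ shared samples.*

Any polynomial speedup in the setting of Theorem 3.1(a) therefore gives truly subcubic triangle detection. Both results are proved in Appendix C.

## 5 Conclusions

When a boosted model uses polynomially fewer features than trees, its unselected features need not be scanned once per tree. In the ranges of Theorem 3.1 this holds on arbitrary data, provided that features have few bins or that an error below the noise level is accepted. Without either concession, the usual scan has the optimal exponent under SETH, even for stumps.

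Our results concern asymptotic running time, and we make no claim of practical speedups. We have not shown that a pass per selected feature is necessary. We also leave open whether histogram training can be accelerated when almost every tree introduces a new feature.

# Appendix

## A Proof of Theorem 3.1

### A.1 The Cost of Speculation

Let $V(k)$ bound the time to screen $k$ queries. A large batch can be screened in pieces, so we may assume $V(k)\le\lceil k/K\rceil V(K)$.

**Lemma A.1.** *If `Screen()` returns valid lower bounds, Algorithm 1 takes time $\tilde O(nd+Mns+sV(K))$.*

*Proof.* Each rejected batch selects a new feature. There are thus at most $s-1$ rejected batches, and the $i$th has size at most $\lceil M/i\rceil$. The accepted batches have total size at most $M$, and all but the last have size at least $M/s$.

Hence there are at most $2s$ batches, of total size $O(M\log 2s)$. Answering a query from the sorted columns in $\Omega$ takes $O(ns)$ time. If the batch sizes are $k_i$, screening costs at most $\sum_i\lceil k_i/K\rceil V(K)=O(s\log2s)\,V(K)$. ∎

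### A.2 Part (a)

For each query, form the row vectors $\mathbf 1_A$ and $g\mathbf 1_A$. Multiply the resulting $2K\times n$ matrix by the $n\times dB$ matrix of indicators of feature values. This gives every histogram, and then every exact split value in $O(KdB)$ further time. So $V(K)=O(\mathrm{MM}(2K,n,dB))$, and (M1) and (M2) give the two bounds.

In lines 4 and 5, compare options using the fixed tie-breaking order. The speculative run agrees with the exact run until the first query whose exact answer uses a feature outside $\Omega$. The screen finds that query, and line 5 gives its exact answer. By induction, all accepted answers are exact.

### A.3 From Prefix Sums to Gains

If $G=0$, every gain is zero. Otherwise scale so that $G=1$. For a threshold on a feature, $S$ and $|L|$ are prefix sums, in that feature's order, of the vectors $(g-\bar g_A)\mathbf 1_A$ and $\mathbf 1_A$. Both vectors lie in $[-1,1]^n$.

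**Lemma A.2.** *Suppose that $\hat S$ and $\hat n$ estimate $S$ and $|L|$ within $E$. Let $\rho^-=0$ if $|\hat S|\le E$, and otherwise let*

$$
\rho^-=(|\hat S|-E)\left(\frac1{\hat n+E}+\frac1{|A|-\hat n+E}\right)^{1/2}.
$$

*If $k=\min(|L|,|R|)\ge1$, then $\rho-5E/\sqrt k\le\rho^-\le\rho$. If $k=0$, then $\rho^-=0$.*

*Proof.* If $k=0$, then $S=0$, so $|\hat S|\le E$. Otherwise put $U=(1/|L|+1/|R|)^{1/2}\le\sqrt{2/k}$.

The quantity $(|\hat S|-E)_+$ lies in $[|S|-2E,|S|]$. Each denominator lies between its true value and $1+2E/k$ times that value. So the second factor lies in $[(1-E/k)U,U]$. Since $|S|\le k$,

$$
0\le\rho-\rho^-\le2EU+|S|UE/k\le3EU\le5E/\sqrt k.\qquad∎
$$

For feature $j$, the screen returns the largest $(\rho^-)^2-\pi(j)$ over its thresholds. Our estimates will be constant on runs of consecutive ranks. We evaluate a run only if it contains a real threshold, that is, a change in feature value. After preprocessing, this can be tested in constant time.

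Suppose that $E\le\varepsilon\sqrt k/5$ for every split that must be considered. If no bound beats the recorded answer, Lemma A.2 shows that this answer is $(\varepsilon,\alpha)$-greedy. Otherwise the answer in line 5 has value at least the largest bound, which exceeds the recorded value. That answer is then $(\varepsilon,\alpha)$-greedy too.

The remark after Theorem 3.1 follows by induction as well. A valid lower bound never displaces an exact answer, and the stated margin makes the screen find each correct new feature.

It remains to compute the estimates. Samples are drawn after the batch is fixed, so Bernstein's inequality applies to each estimate. A union bound covers the polynomially many estimates in the run. Below, $C$ is a sufficiently large constant. Rounding parameters to rationals affects only constants.

### A.4 Part (b)

Divide each sorted feature into $B\le n$ bins of at most $\lceil n/B\rceil$ consecutive ranks. Compute exact sums and counts for all bins, as in A.2. Put $H=\sqrt B/\varepsilon$. Sample each row independently with probability $p=\min\{1,C\log n/(\varepsilon^2H)\}$, and extract the sampled rows from each sorted column.

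Fix a query and a feature. For a bin, let $m$ be the number of node samples in it. Let $k_0$ be the smaller of the numbers of node samples before it and after it. Every threshold in the bin has $k\ge k_0$.

*Bins with $m>k_0/H$.* Scan these exactly, with $E=0$. Going from the left or from the right, each such bin multiplies the cumulative count by more than $1+1/H$, or makes it positive for the first time. There are therefore $O(H\log n)$ of them.

*Other bins.* Put $E=\varepsilon\sqrt{k_0}/5$. If $m\le E$, use the exact prefix sums at the start of the bin. Their error is at most $E$.

If $m>E$, add to those sums the sampled entries before the threshold within the bin, each divided by $p$. This is exact if $p=1$. Otherwise, the inequality $k_0/H\ge m>E$ gives $E>\varepsilon^2H/25$. The variance and the size of each term satisfy

$$
\frac mp\le\frac{25E^2}{C\log n},\qquad\frac1p\le\frac{25E}{C\log n}.
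$$

By Bernstein's inequality the error is at most $E$, except with probability $n^{-\Omega(C)}$.

With high probability, the work per query and feature is $\tilde O(Hn/B+pn+B)$. Thus

$$
V(K)=\tilde O\left(\mathrm{MM}(2K,n,dB)+\frac{Knd}{\varepsilon\sqrt B}\right).
$$

Take $B=\lceil K^{2(3-\omega)/3}\rceil$. By (M1), $V(K)\le n^{o(1)}\,ndK^{\omega/3}/\varepsilon$. Lemma A.1 finishes the proof.

### A.5 Part (c)

Put $E=\varepsilon\sqrt{\alpha n}/5=n/(5Q)\ge2$. By A.3, it suffices to estimate every prefix sum within $E$.

Let $\ell_0$ be the largest power of two that is at most $E/2$. For each $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ up to $n$, draw

$$
m_\ell=\left\lceil C\,n\ell E^{-2}\log^3n\right\rceil
$$

rows uniformly with replacement. Estimate the sum over each dyadic interval of $\ell$ ranks by $n/m_\ell$ times its sampled sum.

The variance is at most $n\ell/m_\ell\le E^2/(C\log^3n)$. Since $\ell>E/4$, each term has size at most $4E/(C\log^3n)$. By Bernstein's inequality the error is at most $E/(4\log_2n)$, except with probability $n^{-\Omega(C)}$.

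Round a prefix down to a multiple of $\ell_0$, which changes its sum by at most $E/2$. The rounded prefix is a union of at most $2\log_2n$ dyadic intervals, so the total error is at most $E$. There are $O(Q)$ rounded prefixes per feature.

Write $b=n/\ell$, so that $1\le b\le20Q$. All estimates at level $\ell$ come from one product, of dimensions

$$
2K,\qquad m_\ell=\tilde O(Q^2/b),\qquad d\lfloor b\rfloor.
$$

The last two are both at least $\min(Q,d)$, and their product is $\tilde O(Q^2d)$. Facts (M1) and (M2) give the first two bounds.

If $\min(K,d)\ge Q^7$, apply (M2) with $m_\ell=\tilde O(Q^2)$ as the small dimension, using $2/7<0.32$. This gives $V(K)\le n^{o(1)}KdQ$. Since $sK=O(M)$, the third bound follows. ∎

## B Proof of Theorem 4.1

### B.1 Notations and Setup

For a nonempty proper subset $A\subset[n]$, define

$$
\chi_A=\mathbf 1_A-\frac{|A|}n\mathbf 1,\qquad N(A)=\|\chi_A\|^2=\frac{|A|(n-|A|)}n,\qquad e_A=\frac{\chi_A}{\sqrt{N(A)}}.
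$$

Then $\langle\chi_A,\chi_{A'}\rangle=|A\cap A'|-|A||A'|/n$.

Our labels $y$ will have mean zero. If the current prediction $F$ also has mean zero, the stump with left side $A$ has gain $\langle y-F,e_A\rangle^2$. Choosing it adds $\nu\langle y-F,e_A\rangle e_A$ to $F$. We call $\langle y-F,x\rangle$ the *score* of a unit vector $x$. Without a penalty, boosting chooses the largest absolute score.

Any chain of nonempty proper subsets is exactly the family of left sides of one feature, since feature values may be tied. We specify features by such chains.

Take an OV instance of dimension $D=\lceil\log^2n\rceil$. Its first list is $u_1,\dots,u_L$, and its second list is $(v_{k,j})$ for $k\in[d']$ and $j\in[J]$, where

$$
L=\lfloor n^a/\log^3n\rfloor,\qquad d'=\lfloor n^b/2\rfloor,\qquad J=\lfloor n/\log^3n\rfloor.
$$

We encode the vectors in dimension $w=5D$.

- To obtain $\bar u$, replace each $1$ of $u$ by $1001$ and each $0$ by $0110$, then append $D$ zeros.
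- To obtain $\bar v$, follow each bit of $v$ by $000$, then append the complement of $v$.

This gives $\langle\bar u,\bar v\rangle=\langle u,v\rangle$, $\sum_c\bar v(c)=D$ and $\sum_c\bar u(c)=2D$. Moreover, $\sum_cc\,\bar u(c)$ does not depend on $u$. Set $\bar u_0=0$ and $I=wL+1$.

A large constant $h$, depending only on $\nu$, is fixed in B.4. Constants in $O(\cdot)$ in the score estimates depend only on $\nu$. All $o(\cdot)$ terms are uniform over indices as $n\to\infty$ with $h$ fixed.

### B.2 Samples and Features

For $p\in[2I]$, let $\sigma_p=+1$ if $p$ is odd and $\sigma_p=-1$ if $p$ is even. The samples fall into the following disjoint groups:

- two *bases* $Z^+$ and $Z^-$, each of size $\lfloor n/4\rfloor$;
- *registers* $R_c=\{(c,j):j\in[J]\}$, for $c=0,\dots,w$;
- *calibration samples* $\kappa_1,\dots,\kappa_J$;
- the *track*, consisting of a pair $E_p$ and a spacer $S_p$ of size $h$ for each $p\in[2I]$, with one member of each pair marked;
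- all remaining samples.

The registers, calibration samples and track together have size $o(n)$.

Put $c(p)=0$ for even $p$. For $p=2i-1$, let $c(p)\in[w]$ be congruent to $i$ modulo $w$. Let $W^\sigma$ consist of $Z^\sigma$ and the marked members of all pairs $E_q$ with $\sigma_q=-\sigma$. Define

$$
A'_p=W^{\sigma_p}\cup R_{c(p)}\cup S_p\cup\bigcup_{q>p,\ \sigma_q=\sigma_p}(E_q\cup S_q),\qquad A_p=A'_p\cup E_p.
$$

For each $c\in\{0,\dots,w\}$, the sets $A_p,A'_p$ with $c(p)=c$ form a chain. These chains are our $w+1$ *control features*. Note that $|A_{2i-1}|=|A_{2i}|$, and that $|A'_{2i-1}|$ is an affine function of $i$.

For each $k\in[d']$, a *test feature* has the chain $C_{k,1}\subset\dots\subset C_{k,J}$. The set $C_{k,j}$ consists of $Z^+$, the whole track, the samples $\kappa_1,\dots,\kappa_j$, and

$$
\{(c,j'):c\in[w],\ j'<j\}\cup\{(c,j):c\in[w],\ \bar v_{k,j}(c)=1\}.
$$

Its size does not depend on $k$.

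Write $x_p=\sigma_pe_{A_p}$ and $x'_p=\sigma_pe_{A'_p}$. Assign these vectors the sign $\sigma_p$, and assign each test vector $e_C$ the sign $+1$. Together they represent all available stumps.

Every left side differs from a base in $o(n)$ samples. Since $\langle e_{Z^+},e_{Z^-}\rangle=-1/3+o(1)$, any two of these vectors satisfy

$$
\langle x,x'\rangle=\begin{cases}1-o(1)&\text{if their signs agree},\\ 1/3+o(1)&\text{otherwise}.\end{cases}\tag{1}
$$

We need a finer estimate for left sides $A,A'$ of the same sign. With $N_0=3n/16$,

$$
1-\langle e_A,e_{A'}\rangle=(1+o(1))\frac{|A\triangle A'|}{2N_0}.\tag{2}
$$

To see this, let $m=|A\triangle A'|=o(n)$. Then $\|\chi_A-\chi_{A'}\|^2=m-(|A|-|A'|)^2/n=(1-o(1))m$. The same quantity equals

$$
(\|\chi_A\|-\|\chi_{A'}\|)^2+2\|\chi_A\|\|\chi_{A'}\|\,(1-\langle e_A,e_{A'}\rangle),
$$

whose first term is $O(m^2/n)=o(m)$. This proves (2).

### B.3 The Schedule and the Labels

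Put $\Lambda=n^5$ and $\theta=\nu\Lambda/N_0=\Theta(n^4)$. For $t\in[L]$, call $p=2tw+1$ the $t$th *test index*. Let $\Lambda_p=\Lambda$ if $p$ or $p-1$ is a test index, and let $\Lambda_p=\Lambda+n^3$ otherwise.

Let $\delta_p$ be $\nu\Lambda_p/\sqrt{N(A_p)}$, rounded down to a multiple of $n^{-2}$. Then $\delta_{2i-1}=\delta_{2i}$.

For $p=2i-1$ with $i=(t-1)w+c$, $t\in[L]$ and $c\in[w]$, put $\xi_p=\bar u_t(c)-\bar u_{t-1}(c)$. All other $\xi_p$ are zero.

The intended run has $T=4I$ rounds. Round $2p-1$ adds $\sigma_p\delta_p\chi_{A_p}$ to the prediction, and round $2p$ adds $(\xi_p-\sigma_p\delta_p)\chi_{A'_p}$. The predictions before these two rounds are

$$
F_p=\sum_{q<p}\sigma_q\delta_q\chi_{E_q}+\sum_{q<p}\xi_q\chi_{A'_q},\qquad F'_p=F_p+\sigma_p\delta_p\chi_{A_p}.\tag{3}
$$

The second sum always has norm at most $n^2$. Also, $F'_p-F_p=(\nu\Lambda+O(n^3))\,x_p$. Since $|\langle\chi_{E_q},\chi_A\rangle|\le2$, every stump vector $x$ satisfies

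$$
|\langle F_q-F_p,x\rangle|\le3\theta|p-q|=o(\Lambda).\tag{4}
$$

**Lemma B.1.** *There are numbers $\beta_j\in n^{-1}\mathbb Z$, independent of $k$ and $t$, such that at the $t$th test index $p$,*

$$
\langle F_p,\chi_{C_{k,j}}\rangle=\beta_j+\langle u_t,v_{k,j}\rangle.
$$

*Proof.* Write $C=C_{k,j}$. Every pair $E_q$ lies in $C$, so $\langle\chi_{E_q},\chi_C\rangle$ does not depend on $q$. Since $p$ is odd and $\delta_{2i-1}=\delta_{2i}$, the first sum in (3) contributes zero.

For odd $q$, all of $A'_q$ except its register lies in $C$. Hence

$$
\langle\chi_{A'_q},\chi_C\rangle=|A'_q|\left(1-\frac{|C|}n\right)+(j-1-J)+\bar v_{k,j}(c(q)).
$$

Multiply by $\xi_q$ and sum over $q<p$. By telescoping, $\sum\xi_q=2D$ and $\sum\xi_q\bar v_{k,j}(c(q))=\langle u_t,v_{k,j}\rangle$.

Finally, $\sum\xi_q|A'_q|$ does not depend on $t\ge1$. Indeed, $|A'_{2i-1}|$ is affine in $i$, and for $t\ge2$ the vector $\bar u_t-\bar u_{t-1}$ has zero sum and zero first moment. ∎

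We choose mean-zero labels satisfying

$$
\begin{aligned}
\nu\langle y-F_p,\chi_{A_p}\rangle&=\sigma_p\delta_pN(A_p),\\
\nu\langle y-F'_p,\chi_{A'_p}\rangle&=(\xi_p-\sigma_p\delta_p)N(A'_p),\\
\langle y,\chi_{C_{k,j}}\rangle&=\beta_j+\frac1n\left\lfloor n\left(\Lambda\sqrt{N(C_{k,j})}+\tfrac12\right)\right\rfloor.
\end{aligned}\tag{5}
$$

Such labels exist. For mean-zero $y$, the equations prescribe the label sums $y(A_p)$, $y(A'_p)$ and $y(C_{k,j})$, and the last does not depend on $k$. Start with all labels zero, and make the following assignments.

1. Give the unmarked member of $E_p$ the label $y(A_p)-y(A'_p)$.
2. Give one member of $S_p$ the label $y(A'_p)-y(A_{p+2})$, where the second term is zero if $p+2>2I$.
3. Set the labels of $\kappa_1,\kappa_2,\dots$ in turn to obtain the prescribed sums $y(C_{k,j})$.
4. Use one of the remaining samples, which lies in no left side, to make the total zero.

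The first two equations in (5) say that a scheduled stump, if chosen, produces exactly the scheduled update. They also give the scheduled scores:

$$
\langle y-F_p,x_p\rangle=\Lambda_p+O(n^{-3/2}),\qquad\langle y-F'_p,x'_p\rangle=-\Lambda+O(\theta).\tag{6}
$$

For the second, we used $N(A'_p)/N(A_p)=1+O(1/n)$.

### B.4 Boosting Follows the Schedule

**Lemma B.2.** *For a sufficiently large constant $h$ and all large $n$, the following hold.*

1. *At $F_p$, the winner is $x_p$, unless $p$ is the $t$th test index and $u_t$ is orthogonal to some $v_{k,j}$. In that case a test feature wins.*
2. *At $F'_p$, the winner is $x'_p$.*

*These conclusions are unchanged by penalties in $[0,1]$.*

*Proof.* We first compare scores at $F_p$.

*The vectors $x_q$ with $q\ne p$.* For any $i$,

$$
\langle F_{i+1}-F_i,x_q\rangle=\theta\left(\sigma_i\sigma_q\left(|E_i\cap A_q|-\tfrac12\right)+o(1)\right).
$$

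The intersection has size $1$ if the signs differ. If they agree, it has size $2$ for $i\ge q$ and size $0$ for $i<q$. So the right side is $(3/2+o(1))\theta$ when $i\ge q$ and $\sigma_i=\sigma_q$, and it is $(-1/2+o(1))\theta$ otherwise.

If $q>p$, all terms with $p\le i<q$ are of the second kind. If $q<p$, the terms with $q\le i<p$ alternate, starting with the first kind. In both cases,

$$
\langle F_q-F_p,x_q\rangle\le-\theta|p-q|/3.
$$

By (4) and (6), the score of $x_q$ lies between $\Lambda-o(\Lambda)$ and $\Lambda-\theta/4$.

*The vectors $x'_q$.* By (1), (4) and (6), each has score $-(1-\nu)\Lambda+o(\Lambda)$.

*The test vectors.* At the $t$th test index, Lemma B.1 and (5) give the score

$$
\Lambda+\frac{1/2-\langle u_t,v_{k,j}\rangle+O(1/n)}{\sqrt{N(C_{k,j})}}.
$$

For an orthogonal pair, this exceeds the score of $x_p$ by at least $n^{-1/2}/2$. Otherwise it is positive and falls short by at least that amount.

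At any other odd $p$, the first sum in (3) still contributes zero. The test scores are then $\Lambda+O(n^2)$, while $x_p$ has score $\Lambda+n^3+o(1)$. At even $p$, one term of that sum is left over, and the test scores are $\Lambda-(3/2+o(1))\theta$. This proves statement 1.

Now consider $F'_p$. At $F_p$, every $x_q$ and every test vector had score $\Lambda+o(\Lambda)$. By (1), their scores now lie between $(1-\nu)\Lambda-o(\Lambda)$ and $(1-\nu/3)\Lambda+o(\Lambda)$. They all lose to $x'_p$, whose score is $-\Lambda+O(\theta)$.

For $q\ne p$, write $y-F'_p=(y-F'_q)+(F'_q-F'_p)$. By (2), $\langle x_q,x'_q\rangle=1-O(1/n)$. With (4) and (6), this gives

$$
\langle y-F'_p,x'_q\rangle=-\Lambda+\nu\Lambda\left(1-\langle x_p,x'_q\rangle\right)+O(\theta|p-q|).
$$

If the signs differ, this is $-(1-2\nu/3)\Lambda+o(\Lambda)$. If they agree, $A_p\triangle A'_q$ contains $|p-q|/2$ spacers. By (1) and (2), the middle term is then $o(\Lambda)$ and at least $h\theta|p-q|/5$. Choose $h$ large compared with the implied constants. The score is then negative, and its absolute value is at least $\theta$ below that of $x'_p$. This proves statement 2.

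In each comparison, the larger absolute score is at least $\Lambda/2$ and the gap is at least $n^{-1/2}/2$. The gains therefore differ by more than $1$, which proves the claim about penalties. ∎

### B.5 Completing the Reduction

By Lemma B.2 and induction, boosting follows the schedule until the first test index at which an orthogonal pair exists. If there is no orthogonal pair, only the $w+1=O(\log^2n)$ control features are selected. Otherwise a test feature is selected.

Every label is $O(\Lambda\sqrt n)$. The squared error is thus $O(n^{12})$ initially, and it never increases. For $\mu\le n^{-13}$ and large $n$, the A-GBM penalty is below $1$.

Let $\nu_1$ be the numerator of $\nu$. All labels and scheduled predictions are multiples of $1/(\nu_1n^3)$. Scaling the labels does not affect the chosen splits, so we may make them all $O(\log n)$-bit integers. No rounding is needed up to the deciding round.

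For large $n$ we have $T=4I\le n^a$ and $d=d'+w+1\le n^b$. The instance can be built in time $\tilde O(nT+nd)$, which is polynomially smaller than $n^{1+a+b}$. The OV lists have lengths $n^{a-o(1)}$ and $n^{1+b-o(1)}$. An algorithm with the running time in the theorem would therefore contradict SETH.

If its time bound is promised only when few features are selected, stop it when that bound is exceeded and report that an orthogonal pair exists. ∎

## C Multitask Lower Bounds

### C.1 Proof of Theorem 4.2

Put $D=\lceil\log^2n\rceil$, $h=\lceil2\varepsilon\sqrt n\rceil$ and $J=\lfloor n/(12D^2h)\rfloor=\Theta(n^\gamma/D^2)$. Take an OV instance with one vector $u$ for each of $M=\lfloor n^a\rfloor$ tasks. Its second list is $(v_{k,j})$, for $k\le d=\lfloor n^b\rfloor$ and $j\le J$.

Define $\bar u=(\mathbf 1-u,\mathbf 1,u)$ and $\bar v=(v,\mathbf 1-v,0)$ in $\{0,1\}^{3D}$. Then $\langle\bar u,\bar v\rangle=D-\langle u,v\rangle$, and $\bar u$ has exactly $2D$ ones.

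Create $J$ blocks of samples. For each coordinate $c\in[3D]$, a block contains $h$ positive and $h$ negative samples. In task $u$ their labels are $\bar u(c)$ and $-\bar u(c)$. The blocks use $6DhJ\le n/(2D)$ samples, and all other samples have label zero. Every task has mean zero, $G=1$, and squared error $4DhJ$.

Feature $k$ places half of the other samples at its lowest value and the rest at its highest, with the blocks in order between them. Block $j$ takes two values. The lower one is given to its positive samples with $\bar v_{k,j}(c)=1$. The feature has $2J+2\le n^\gamma$ values.

Thresholds at block boundaries have gain zero. The threshold inside block $j$ has $S=h(D-\langle u,v_{k,j}\rangle)$, and both sides have size $(1+O(1/D))\,n/2$. Hence

$$
\rho=\frac{2h}{\sqrt n}\left(D-\langle u,v_{k,j}\rangle+O(1/D)\right).
$$

Let the penalty for an unselected feature be $\pi=(4h^2/n)(D-1/2)^2$. This is multitask A-GBM with group parameter $\pi/(4DhJ)<1$ and task parameters zero.

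If there is no orthogonal pair, every split has negative value, so no feature is selected. If there is an orthogonal pair, then $\varepsilon\le h/(2\sqrt n)$ gives $\rho-\varepsilon>\sqrt\pi$ for its split. Both sides of this split exceed $n/4$. So every $(\varepsilon,1/4)$-greedy run selects a feature at or before that task.

The instance takes time $\tilde O(nM+nd)$ to build. Since $a+\gamma>1$ and $b+\gamma>1$, this is polynomially smaller than $MdJ=n^{a+b+\gamma-o(1)}$. The theorem follows from the hardness of OV, with the same stopping argument as in B.5. ∎

### C.2 Proof of Proposition 4.3

Create samples $(1,k)$ and $(2,k)$ for each vertex $k$, together with $2N$ padding samples and one balancing sample.

Task $u$ gives label $1$ to $(1,k)$ for each neighbor $k$ of $u$, and label $N$ to $(2,u)$. The balancing sample makes the total zero, and all other labels are zero. The left side of feature $v$ contains $(1,k)$ and $(2,k)$ for each neighbor $k$ of $v$, and is padded to size $2N$.

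For task $u$ and feature $v$, the sum $S$ is the number of common neighbors of $u$ and $v$, plus $N$ if they are adjacent. Thus $S\ge N+1$ if $uv$ is an edge of a triangle, and $0\le S\le N$ otherwise. With the penalty

$$
\pi=\left(N+\tfrac12\right)^2\left(\frac1{2N}+\frac1{2N+1}\right)
$$

for an unselected feature, some feature is selected exactly when the graph contains a triangle. ∎
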